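# Sharp Thresholds for PAC Stability in Arbitrary Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the PAC model of coalition formation, in which a learner observes random coalitions and must partition $n$ agents so that a fresh coalition is unlikely to block. Existing guarantees require structured preferences. We remove this requirement and determine the best possible guarantee, including its leading constant.

Under the uniform distribution, every hedonic game has a partition that is blocked with probability at most $(\frac12+o(1))\frac{\log_2 n}{n}$, and this is tight. The threshold for learning is twice as large. Above $\frac{\log_2 n}{n}$, error $\varepsilon$ is achievable with $\tilde O(1/\varepsilon)$ samples, whatever the preferences are. Below it, learning with high confidence takes exponentially many samples, even if the core is non-empty. We determine both thresholds for $\lambda$-bounded distributions with any $\lambda=2^{o(n)}$. We also show that the known guarantee of $2^{-\Omega(n^{1/3})}$ for anonymous games is optimal up to the constant in the exponent.

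## 1 Introduction

Coalition formation is the task of partitioning $n$ agents who care about whom they are grouped with. In federated learning, for example, the quality of the model that an agent receives depends on who else helps to train it [5]. Hedonic games [1] describe such settings by letting each agent rank the coalitions that contain her. A coalition *blocks* a partition if all its members prefer it to their assigned coalitions. The *core* is the set of unblocked partitions.

Two obstacles stand in the way of using the core. It can be empty, even with four agents [8]. Moreover, each agent ranks $2^{n-1}$ coalitions, of which we can observe very few. Sliwinski and Zick [15] proposed a statistical relaxation: given sampled coalitions and their members' values for them, find a partition that a fresh sample blocks with probability less than $\varepsilon$.

Under arbitrary distributions, this is impossible even for simple classes of games. Fioravanti, Flammini, Kodric, and Varricchio [7] therefore considered the uniform distribution and, more generally, *$\lambda$-bounded* distributions, in which any two probabilities differ by a factor of at most $\lambda$. They obtained vanishing error for two classes, simple fractional games and anonymous games, with algorithms that first learn the relevant valuations.

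Their work leaves the general case open. There, valuations cannot be learned, because observed coalitions say nothing about unobserved ones. To our knowledge, the best general guarantee under the uniform distribution is the trivial $1/2$, obtained by giving one agent her favorite coalition. The lower bounds of [7] for this distribution are exponentially small. We ask:

> *How stable a partition can be guaranteed with no assumption on the preferences? Can such a partition be learned from samples, and how many samples does it take?*

### 1.1 Our Contributions

We answer these questions for every $\lambda=2^{o(n)}$. Table 1 lists the thresholds.

| Distribution | Existence (Theorems 1 and 3) | Learning (Theorems 4 and 5) |
|---|---|---|
| Uniform | $\dfrac{\log_2 n}{2n}$ | $\dfrac{\log_2 n}{n}$ |
| $\lambda$-bounded | $\dfrac{\lambda}{\lambda+1}\cdot\dfrac{\log_2(\lambda n)}{n}$ | $\dfrac{\log_2(\lambda n)}{n}$ |

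*Table 1: The smallest blocking probability that can be guaranteed for all hedonic games, either existentially or with high confidence from polynomially many samples. Every entry is tight up to a factor of $1+o(1)$.*

Both upper bounds come from one structural lemma. If every partition is blocked often, then the coalitions can be sorted into $O(n)$ cells so that the cell of a coalition predicts many agents who are absent from it. A label with $O(n)$ values can predict only about $\log_2(\lambda n)$ absences, which gives the bounds.

Our learners are efficient, use only ordinal comparisons, and do not need to know $\lambda$. When $\varepsilon$ is at least a constant multiple of the threshold, we obtain the optimal sample complexity $\Theta(\varepsilon^{-1}\log(1/\delta))$ for confidence $1-\delta$. It does not depend on $n$, on $\lambda$, or on the preferences.

Finally, we close the gap for anonymous games under the uniform distribution. The optimal error was known to lie between $2^{-O(n)}$ and $2^{-\Omega(n^{1/3})}$ [7]. We show that it is $2^{-\Theta(n^{1/3})}$ (Theorem 2).

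### 1.2 Related Work

Balcan, Procaccia, and Zick [2] introduced statistical stability for games with transferable utility. Sliwinski and Zick [15] brought it to hedonic games, and Jha and Zick [13] developed a general framework for learning solution concepts. Positive results are known for top-responsive games [15], for games on forests [11], and for $\mathcal W$-games under bounded distributions [6].

Closest to ours is the work of Fioravanti et al. [7]. They achieve error $2^{-\Omega(n^{1/3})}$ for simple fractional games under the uniform distribution, and for anonymous games under $\lambda$-bounded distributions with constant $\lambda$. On these classes their error is smaller than ours. Theorem 1 shows that such rates cannot extend to all games.

We use several ideas from elsewhere. Our lower bounds combine a Condorcet cycle with the tribes construction of Ben-Or and Linial [3], which also explains the resemblance to the $\log n/n$ bound of Kahn, Kalai, and Linial [14]. Lemma 1(i) follows the entropic proof of Chang's inequality [12]. One step of the structural lemma is a simple form of Szemerédi's regularity argument [16], and we boost confidence by the standard method of repetition and validation [10]. Caragiannis, Micha, and Shah [4] also handle arbitrary preferences by stopping a deviation through an agent whom it shares with a well-chosen coalition. They do so for a different relaxation of the core, fully justified representation.

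## 2 Model

We write $\log$ for the binary logarithm and $h$ for the binary entropy function. There is a set $N$ of $n\ge2$ agents. A *coalition* is a subset $S\subseteq N$, and $S^c=N\setminus S$. Each agent $i$ has an arbitrary real valuation $v_i$ on the coalitions containing her, and $T\succ_i S$ means $v_i(T)>v_i(S)$. For a partition $\pi$ of $N$, let $\pi(i)$ be the part containing $i$. A non-empty coalition $T$ *blocks* $\pi$ if $T\succ_i\pi(i)$ for all $i\in T$.

**Distributions.** A distribution $\mu$ on $2^N$ is *$\lambda$-bounded* if $\mu(S)\le\lambda\mu(T)$ for all $S,T$. It is *$\lambda$-smooth* if $\mu(S)\le\lambda2^{-n}$ for all $S$. Every $\lambda$-bounded distribution is $\lambda$-smooth, and $\lambda=1$ gives the uniform distribution. Throughout,
$$L=\log(\lambda n).$$
In asymptotic statements, $\lambda=\lambda(n)\ge1$ satisfies $\log\lambda=o(n)$, and all estimates are uniform over games and distributions.

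Call agent $i$ *rare* in a family $E$ of coalitions if $\Pr_{T\sim\mu}[i\in T\mid T\in E]\le1/4$.

**Lemma 1.** *Let $\mu$ be $\lambda$-smooth.*

*(i) At most $6\log(\lambda/\mu(E))$ agents are rare in $E$. In particular, at most $12L$ are rare if $\mu(E)\ge n^{-2}$.*

*(ii) If $Q\subseteq N$ and $|Q|\ge24L$, then $\mu\{T:|T\cap Q|<|Q|/4\}\le n^{-3}$.*

*Proof.* Conditioned on $E$, the coalition $T$ has entropy at least $n-\log(\lambda/\mu(E))$. By subadditivity,
$$\sum_{i\in N}\bigl(1-h(\Pr[i\in T\mid E])\bigr)\le\log(\lambda/\mu(E)).$$
Each rare agent contributes at least $1-h(1/4)>1/6$, which proves (i). By Hoeffding's inequality, the probability in (ii) is at most $\lambda e^{-|Q|/8}\le\lambda2^{-3L}\le n^{-3}$. ∎

**Domination and ranks.** We say that $T$ *dominates* $S$ if $T\succ_iS$ for all $i\in S\cap T$. Let $\mathrm{Dom}(S)$ be the family of such $T$, and let $b(S)=\mu(\mathrm{Dom}(S))$. Any partition having $S$ as a part is blocked with probability at most $b(S)$.

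The *rank* of $S$ for an agent $i\in S$ is $r_i(S)=\mu\{T\ni i:T\succ_iS\}$. For every $y>0$,
$$\mu\{S\ni i:r_i(S)<y\}\ \ge\ \min\bigl\{y,\ \mu\{S:i\in S\}\bigr\}.\tag{1}$$
Indeed, if some coalition has rank at least $y$, take the best such coalition. Those strictly better than it have rank below $y$ and total mass at least $y$.

## 3 Fractional Core

We first set learning aside and ask which guarantees are attainable at all.

**Definition 1 ($\varepsilon$-Fractional Core [7]).** A partition is *$\varepsilon$-fractional core-stable*, or *$\varepsilon$-stable* for short, if $T\sim\mu$ blocks it with probability less than $\varepsilon$.

### 3.1 Lower Bounds

A *cyclic game* is specified by a partition of $N$ into groups $G_1,\dots,G_m$ and an assignment of *types* in $\mathbb Z_m$ to some non-empty coalitions. For $0\le s<m$, an agent in $G_j$ has value $s+1$ for coalitions of type $j+s$. Untyped coalitions have value $0$.

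**Lemma 2.** *In a cyclic game, suppose that $\pi$ has at most one typed part. Then, for some $j$, every coalition of type $j$ that is disjoint from $G_j$ blocks $\pi$.*

*Proof.* Choose $j$ so that the typed part, if there is one, has type $j-1$. Every agent outside $G_j$ prefers type $j$ both to type $j-1$ and to untyped coalitions. ∎

It remains to make every type likely.

**Lemma 3.** *For each of the following two properties, there are a cyclic game and a $\lambda$-bounded distribution that have the property and in which every coalition of type $j$ is disjoint from $G_j$.*

*(a) Every type has probability at least $(1-o(1))L/n$.*

*(b) Every type has probability at least $(1-o(1))\frac{\lambda}{\lambda+1}\frac Ln$, and any two typed coalitions intersect.*

*Proof.* Let $g=\lfloor L-2\log L\rfloor$ and $m=\lceil n/g\rceil$. Then $m=(1+o(1))n/L\to\infty$ and $m2^{-g}\ge L/\lambda$. Split $N$ into $m$ non-empty groups of size at most $g$.

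We label every coalition $T$ independently at random. Call $j$ *eligible* if $T\cap G_j=\emptyset$ and an independent coin with heads probability $2^{|G_j|-g}$ lands heads. Label $T$ with a uniformly random eligible index, if there is one. For uniformly random $T$, the indices are eligible independently, each with probability $2^{-g}$. Hence every label has probability $u/m$, where
$$u=1-(1-2^{-g})^m\ge1-e^{-L/\lambda}\ge\frac1{1+\lambda/L}.$$

For (a), keep all labels. For (b), fix one representative in each group, and keep the label of $T$ only if $T$ contains more than half of the representatives. Any two such coalitions intersect.

To count the labels kept in (b), condition on the coins and on $j$ being eligible. The probability of receiving label $j$ is the reciprocal of the number of eligible indices, so it is non-decreasing in $T$. Containing a majority of the representatives is also non-decreasing in $T$, and has conditional probability $1/2-o(1)$. Non-decreasing functions of independent bits are non-negatively correlated (Harris's inequality [9]). Thus label $j$ is received and kept with probability at least $(1/2-o(1))u/m$.

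In both cases, the expected number of coalitions with each kept label is $2^{n-o(n)}$. By Chernoff and union bounds, some labeling attains all $m$ expectations up to a factor of $1-o(1)$. Discard the empty set and any surplus, so that all labels are equally frequent, and use the labels as types. The fraction $a$ of typed coalitions is at least $(1-o(1))u$ in (a) and at least $(1/2-o(1))u$ in (b).

Let $\mu$ be proportional to $\lambda$ on typed coalitions and to $1$ elsewhere. Each type has probability
$$\frac1m\cdot\frac{\lambda a}{\lambda a+1-a}=\frac1m\cdot\frac{\lambda}{\lambda-1+1/a}.$$
The claims follow because $1/a\le1+o(\lambda)$ in (a) and $1/a\le2+o(\lambda)$ in (b). ∎

**Theorem 1.** *There are a hedonic game and a $\lambda$-bounded distribution under which every partition is blocked with probability at least $(1-o(1))\frac{\lambda}{\lambda+1}\frac Ln$.*

*Proof.* In the game of Lemma 3(b), every partition has at most one typed part. Apply Lemma 2. ∎

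A game is *anonymous* if valuations depend only on coalition sizes. Under the uniform distribution, every anonymous game has a $2^{-\Omega(n^{1/3})}$-stable partition [7, Theorem 6.1]. Cyclic games match this bound.

**Theorem 2.** *There is an anonymous game in which every partition is blocked by at least a $2^{-O(n^{1/3})}$ fraction of all coalitions.*

*Proof.* Take $m=\lceil n^{2/3}\rceil$ groups of size at most $g=\lceil n^{1/3}\rceil$. For $1\le j\le m$, give type $j$ to all coalitions of size $\lfloor n/2\rfloor+j$. This cyclic game is anonymous, and every partition has at most one typed part. By Lemma 2, for some $j$ the number of blocking coalitions is at least
$$\binom{n-g}{\lfloor n/2\rfloor+j}\ge\frac{2^{\,n-g-O((m+g)^2/n)}}{n+1}=2^{\,n-O(n^{1/3})}.$$
Here we used $\binom ps\ge2^{p\,h(s/p)}/(p+1)$ and $h(\frac12+x)=1-O(x^2)$. ∎

### 3.2 A Matching Upper Bound

The next result is our main theorem. Part (a) matches Theorem 1, and part (b) will be used for learning.

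**Theorem 3.** *Consider any hedonic game.*

*(a) If $\mu$ is $\lambda$-bounded, then some partition with at most two parts is blocked with probability at most $(1+o(1))\frac\lambda{\lambda+1}\frac Ln$.*

*(b) If $\mu$ is $\lambda$-smooth, then some $S$ in the support of $\mu$ has $b(S)\le(1+o(1))\frac Ln$.*

In the games of Lemma 3, the type of a coalition reveals a group of absent agents. The following lemma recovers this structure in an arbitrary game.

**Lemma 4.** *Fix $\eta\in(0,1/8)$ and let $n$ be large. Let $\mu$ be $\lambda$-smooth with support $\Omega$, and let $\frac L{2n}\le\varepsilon\le\frac{2L}n$. Suppose that every $S\in\Omega$ has a family $B(S)\subseteq\mathrm{Dom}(S)$ with $\mu(B(S))\ge\varepsilon$. Then $\Omega$ can be partitioned into $O_\eta(n)$ cells so that*
$$\sum_{\text{cells }Y}\mu(Y)\,|A(Y)|\ge(1-8\eta)\,n\varepsilon,\qquad\text{where }A(Y)=\{i:\Pr[i\in T\mid T\in Y]\le2\eta\}.$$
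*If, in addition, $\Omega=2^N$ and $B(S)=B(S^c)$ for all $S$, then the pair (cell of $T$, cell of $T^c$) takes only $O_\eta(n)$ values.*

We will build cells between which domination is regular. An agent's favorite cell is then dominated by cells of total mass about $\varepsilon$, and she must be nearly absent from them. The difficulty is that domination may have density as low as $\varepsilon$, too low for a direct regularity argument. Steps 1 and 2 show that near the top of the agents' rankings it is confined to small neighborhoods.

*Proof.* All constants below depend only on $\eta$. Every coalition has mass at most $\lambda2^{-n}=o(\varepsilon)$. We may therefore trim the families so that $B(S)\subseteq\Omega$ and $\varepsilon\le\mu(B(S))\le2\varepsilon$, treating equal families identically. We also break all ties in the preferences, which preserves domination. The coalitions whose rank for a given agent lies in an interval of length $y$ now have mass at most $y+o(\varepsilon)$.

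Let $t_0=\lceil100/\eta\rceil$. Since the harmonic series diverges, we can choose $t_1$ with
$$\sum_{t=t_0}^{t_1}\frac{\eta}{12(t+1)}>1.\tag{2}$$
Let $K=\lceil(3300+24t_1)/\eta\rceil$. Define the *fans* of $S$ by
$$I(S)=\{i\in S:r_i(S)<K\varepsilon\},$$
and call $S$ *popular* if $|I(S)|\ge400L$. An *arc* is a pair $(S,T)$ with $T\in B(S)$, and its *weight* is $\mu(S)\mu(T)$. By the definition of domination,
$$I(S)\cap T\subseteq I(T)\quad\text{for every arc }(S,T).\tag{3}$$

**Step 1: Every coalition has $O(L)$ fans.** Let $\ell(x)=\max_{S\in\Omega}|\{i\in S:r_i(S)<x\}|$. Fix $S\in\Omega$ and draw $T$ from $\mu$ conditioned on $B(S)$. Suppose that $i\in S$ has $r_i(S)<x$ and is not rare in $B(S)$.

With probability greater than $1/4$ we have $i\in T$, and then $r_i(T)<x$. The probability that $i\in T$ and $x-\varepsilon/8\le r_i(T)<x$ is at most $1/8+o(1)\le3/16$. So with probability at least $1/16$, we have $i\in T$ and $r_i(T)<x-\varepsilon/8$. Summing over $i$ and using Lemma 1(i) gives
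$$\ell(x)\le12L+16\,\ell(x-\varepsilon/8).$$
Since $\ell(0)=0$, iterating $8K$ times yields a constant $\Lambda\ge1$ such that $|I(S)|\le\Lambda L$ for all $S\in\Omega$.

Write $S\approx T$ if $|I(S)\cap I(T)|\ge L$. Each agent is a fan of coalitions of total mass at most $2K\varepsilon$. By Markov's inequality, every $S\in\Omega$ satisfies
$$\mu\{T:T\approx S\}\le\Delta\varepsilon,\qquad\text{where }\Delta=2K\Lambda.\tag{4}$$

**Step 2: A coarse partition.** Let $\zeta=\eta^2/\Lambda^2$ and $\xi=\eta\zeta/8$. For constants $D,D'$ chosen below, draw $U_1,\dots,U_q$ independently from $\mu$, where $q=\lceil D/\varepsilon\rceil=O(n/L)$.

Let $c(S)$ be the least $j$ with $U_j\in B(S)$, if there is one. Two indices $j,j'$, possibly equal, are *linked* if $U_j\approx U_{j'}$. An index is *crowded* if it is linked to more than $D'$ indices. For each uncrowded $j$, define a *region* $X_j$ and a set of agents $R_j$ by
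$$X_j=\{S\in\Omega:c(S)=j,\ S\approx U_j\},\qquad R_j=\bigcup_{j'\text{ linked to }j}I(U_{j'}).$$
Then $\mu(X_j)\le\Delta\varepsilon$ and $|R_j|\le D'\Lambda L$. Regions are linked if their indices are. The remaining coalitions form a region $X_0$, which is linked to nothing and has $R_0=\emptyset$. Write $R(S)=R_j$ for $S\in X_j$.

For fixed $S$, the index $c(S)$ is undefined with probability at most $e^{-D}$. Given $U_j$, the expected number of indices linked to $j$ is at most $1+q\Delta\varepsilon$, by (4). A union bound over $j$ shows that $c(S)$ is crowded with probability at most $2q\varepsilon(1+q\Delta\varepsilon)/D'$. Choose $D$ with $e^{-D/4}\le\xi/6$. Then choose $D'$ so that $c(S)$ is undefined or crowded with probability at most $\xi/3$.

For any fixed set $Q$ of at least $100L$ agents, two applications of Lemma 1(ii) show that, with probability at least $1-2q^2n^{-3}=1-o(1)$,
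$$|Q\cap U_j\cap U_{j'}|\ge L\quad\text{for all }j,j'.\tag{5}$$
We use this twice.

First, call an arc $(S,T)$ *strong* if $Q=I(S)\cap T$ has size at least $100L$. Suppose that $j=c(S)$ and $j'=c(T)$ are defined and uncrowded, and that (5) holds for $Q$. By (3), the agents of $Q\cap U_j\cap U_{j'}$ are fans of each of $S,T,U_j,U_{j'}$. Hence $S\in X_j$, $T\in X_{j'}$, and these regions are linked. So each strong arc joins linked regions with probability at least $1-\xi$.

Second, let $S$ be popular and let $i\in I(S)$ not be rare in $B(S)$. With probability at least $1-e^{-D/4}$, some $U_{j'}\in B(S)$ contains $i$, and then $i\in I(U_{j'})$. Suppose also that $c(S)$ is defined and uncrowded, and that (5) holds for $Q=I(S)$. Then $S\in X_{c(S)}$ and $j'$ is linked to $c(S)$. So $i\in R(S)$ with probability at least $1-\xi$. The expectation of $|I(S)\setminus R(S)|$ is therefore at most $12L+\xi\Lambda L\le400L$. The bound $400L$ is trivial for unpopular $S$.

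The arcs have total weight at most $2\varepsilon$. By Markov's inequality, we can fix $U_1,\dots,U_q$ so that the strong arcs not joining linked regions have weight at most $6\xi\varepsilon$, and
$$\mathbb E_{S\sim\mu}|I(S)\setminus R(S)|\le1200L.\tag{6}$$

**Step 3: Refining the regions into cells.** Let $\beta=\min\{\eta,1/(D'\Lambda)\}$, and start with the non-empty regions as cells. An ordered pair of cells $(X,Y)$ is *live* if they lie in linked regions and there is an arc from $X$ to $Y$. Write $X\to Y$ if the pair is live and there is an arc from $X'$ to $Y'$ whenever $X'\subseteq X$ and $Y'\subseteq Y$ satisfy $\mu(X')\ge\beta\mu(X)$ and $\mu(Y')\ge\beta\mu(Y)$. Call the other live pairs *irregular*.

Consider the potential $\sum_{(X,Y)\text{ live}}\mu(X)\mu(Y)$, which is initially at most $D'\Delta\varepsilon$. While the irregular pairs contribute more than $\xi\varepsilon$ to it, choose arc-free witnesses $X',Y'$ for each of them, and split the cells along all these sets. Each round lowers the potential by at least $\beta^2\xi\varepsilon$, so there are $O(1)$ rounds.

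If every region has at most $s$ cells before a round, then it has at most $s\,4^{D's}$ afterwards. We thus end with $O(1)$ cells per region and $O(n/L)$ cells in total. If $B(T)=B(T^c)$, then $T$ and $T^c$ lie in the same region unless one of them lies in $X_0$. This proves both claims about the number of cells.

Let $X(S)$ denote the cell of $S$. Call a cell $X$ *deficient* if $\sum_{Y:X\to Y}\mu(Y)<(1-\eta)\varepsilon$. Consider the arcs $(S,T)$ with $S$ popular and $X(S)\not\to X(T)$. Each is either not strong, or strong but not between linked regions, or inside an irregular pair. Using Lemma 1(ii) for the first kind, their total weight is at most
$$n^{-3}+6\xi\varepsilon+\xi\varepsilon\le\eta\zeta\varepsilon.$$
A popular $S$ in a deficient cell contributes at least $\mu(S)\eta\varepsilon$ to this weight. Hence
$$\mu\{S:S\text{ is popular and }X(S)\text{ is deficient}\}\le\zeta.\tag{7}$$

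Call a cell *tiny* if its mass is below $n^{-2}$. Tiny cells have total mass $O(1/(nL))=o(\varepsilon)$. Every other cell $Y$ has $|A(Y)|\le12L$, by Lemma 1(i).

**Step 4: Preferences between cells.** For a cell $X$, define
$$F(X)=\{i:\Pr[i\in I(S)\mid S\in X]\ge\beta\},\qquad H(X)=\{i:\Pr[i\in I(S)\mid S\in X]\ge\eta\}.$$
Then $H(X)\subseteq F(X)$ and $|H(X)|\le\Lambda L/\eta$. For $i\in F(X)$, let the *pivot* $p_i(X)$ be her best coalition $P\in X$ such that
$$\mu\{S\in X:i\in S,\ S\succeq_iP\}\ge\beta\mu(X).$$
The pivot exists and has $i$ as a fan. We claim that
$$X\to Y\ \text{ and }\ i\in F(X)\setminus A(Y)\quad\Longrightarrow\quad i\in H(Y)\ \text{ and }\ p_i(Y)\succ_ip_i(X).\tag{8}$$
Indeed, there is no arc from $\{S\in X:i\in S,\ S\succeq_ip_i(X)\}$ to $\{T\in Y:i\in T,\ T\preceq_ip_i(X)\}$. The second family therefore has mass less than $\beta\mu(Y)\le\eta\mu(Y)$. Since $i\notin A(Y)$, more than an $\eta$ fraction of $Y$ contains $i$ and is better for her than $p_i(X)$. She is a fan of all these coalitions, and (8) follows.

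Define the *level* of $X$ to be $\lfloor|F(X)|/(12L)\rfloor$. By (2), there is an integer $t\in[t_0,t_1]$ such that the cells of level $t$ have total mass at most $\eta/(12(t+1))$. Call a cell *inner* if its level exceeds $t$ and it is not deficient. Call $Y$ an *exit* if it is neither inner nor tiny, and $X\to Y$ for some inner cell $X$.

By (8), every exit $Y$ has $|H(Y)|\ge12(t+1)L-12L=12tL$. This has two consequences. First, the level of $Y$ is at least $t$, so $Y$ has level exactly $t$ or is deficient. Second, a coalition in $Y$ has at least $12t\eta L\ge1200L$ fans on average, so at least a $1/\Lambda$ fraction of $Y$ is popular. By (7), the deficient exits have total mass at most $\Lambda\zeta$. Therefore
$$\sum_{\text{exits }Y}\mu(Y)|H(Y)|\le\frac{\eta}{12(t+1)}\cdot12(t+1)L+\Lambda\zeta\cdot\frac{\Lambda L}{\eta}=2\eta L.\tag{9}$$

**Step 5: Counting absences.** Let $N_0$ be the set of agents who lie in $F(X)$ for no inner cell $X$. We bound $\mathbb E_{S\sim\mu}|I(S)\cap N_0|$ by three contributions.

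1. Fans outside $F(X(S))$ contribute at most $1200L+\beta D'\Lambda L\le1201L$. Here (6) covers those outside $R(S)$, and the definition of $F$ covers those inside $R(S)$.
2. Fans inside $F(X(S))$, when $X(S)$ has level at most $t$, contribute at most $12(t_1+1)L$.
3. Fans of coalitions in deficient cells contribute at most $400L+\zeta\Lambda L\le401L$, by (7).

On the other hand, $K\varepsilon<1/4$ for large $n$. By (1), every agent who is not rare in $\Omega$ is a fan with probability at least $K\varepsilon$. Thus
$$(|N_0|-12L)\,K\varepsilon\le(1614+12t_1)L.$$
Since $L\le2n\varepsilon$, the choice of $K$ gives $|N_0|\le\eta n+12L\le2\eta n$.

Now take $i\notin N_0$. Among the inner cells $X$ with $i\in F(X)$, choose one whose pivot she likes best. The non-tiny cells $Y$ with $X\to Y$ have total mass at least $(1-2\eta)\varepsilon$. By (8) and the choice of $X$, each of them either has $i\in A(Y)$ or is an exit with $i\in H(Y)$. Summing over $i\notin N_0$ and applying (9),
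$$\sum_Y\mu(Y)|A(Y)|\ge(1-2\eta)^2n\varepsilon-2\eta L\ge(1-8\eta)n\varepsilon.\qquad∎$$

We now show that so few cells cannot predict so many absences.

*Proof of Theorem 3.* Fix $\gamma\in(0,1]$. Choose $\eta\in(0,1/8)$ so small that $\kappa=(1-h(2\eta))(1-8\eta)$ satisfies $\kappa(1+\gamma)>1$. For $A\subseteq N$, define
$$W_A(T)=(2-4\eta)^{|A\setminus T|}\,(4\eta)^{|A\cap T|}.$$
For uniformly random $T$, we have $\mathbb E\,W_A(T)=1$. We also have $\mathbb E[W_A(T)W_{A'}(T^c)]\le1$ for all $A,A'$, because each agent of $A\cap A'$ contributes the factor $(2-4\eta)4\eta\le1$.

Given a partition from Lemma 4, let $\Phi(T)=\log\max\{1,W_{A(Y)}(T)\}$, where $Y$ is the cell of $T$. Conditioned on $Y$, each $i\in A(Y)$ contributes at least $1-h(2\eta)$ to the expectation of $\log W_{A(Y)}(T)$. Hence
$$\mathbb E_\mu\Phi(T)\ge\kappa n\varepsilon.\tag{10}$$

For (b), suppose that $b(S)\ge\varepsilon=(1+\gamma)L/n$ throughout the support, and apply Lemma 4 with $B(S)=\mathrm{Dom}(S)$. We have $2^{\Phi(T)}\le1+\sum_YW_{A(Y)}(T)$, so smoothness gives $\mathbb E_\mu2^{\Phi(T)}=O(\lambda n)$. By Jensen's inequality, $\mathbb E_\mu\Phi(T)\le L+O(1)$. This contradicts (10) for large $n$.

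For (a), let $B(S)$ be the family of coalitions that block $\{S,S^c\}$, ignoring an empty part. Then $B(S)=B(S^c)\subseteq\mathrm{Dom}(S)$. Suppose that $\mu(B(S))\ge\varepsilon=(1+\gamma)\frac\lambda{\lambda+1}\frac Ln$ for all $S$, and apply Lemma 4. Summing over the $O(n)$ pairs of cells that occur,
$$2^{\Phi(T)+\Phi(T^c)}\le\sum_{(Y,Y')}\bigl(1+W_{A(Y)}(T)\bigr)\bigl(1+W_{A(Y')}(T^c)\bigr).$$
Each summand has expectation at most $4\lambda$ under $\mu$. Hence $\mathbb E_\mu[\Phi(T)+\Phi(T^c)]\le L+O(1)$.

Since $\Phi\ge0$ and $\mu$ is $\lambda$-bounded, $\mathbb E_\mu\Phi(T^c)\ge\mathbb E_\mu\Phi(T)/\lambda$. It follows that $\mathbb E_\mu\Phi(T)\le\frac\lambda{\lambda+1}(L+O(1))$, which again contradicts (10). As $\gamma$ was arbitrary, both parts follow. ∎

The refinement in Step 3 makes the $o(1)$ term decay very slowly. Theorem 5(a) below gives an explicit $O(L/n)$ bound for every $n$, with a worse constant.

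> **Open Question 1:** What is the second-order term of the existence threshold under the uniform distribution?

## 4 PAC Stabilization

We now turn to unknown games.

**Definition 2 (Learner [15]).** A learner receives independent samples $S\sim\mu$, together with $v_i(S)$ for every $i\in S$. It *$(\varepsilon,\delta)$-stabilizes* a game if, with probability at least $1-\delta$, it returns an $\varepsilon$-stable partition or correctly reports that the core is empty.

Our learners always return a partition. Our lower bounds use only games with a non-empty core, so there too we may assume that a partition is returned.

### 4.1 Lower Bounds

Theorem 3(a) uses a coalition together with its complement. A learner almost never observes both, and this raises the threshold.

**Theorem 4.** *Let $n$ be large.*

*(a) Fix $\gamma\in(0,1)$. There is a $\lambda$-bounded distribution under which no learner with at most $1.1^n$ samples can $\bigl((1-\gamma)L/n,\ \gamma^2/5\bigr)$-stabilize all games with a non-empty core.*

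*(b) Let $1/n\le\varepsilon\le1/100$ and $2^{-n}\le\delta\le1/10$. Under the uniform distribution, $(\varepsilon,\delta)$-stabilizing all games with a non-empty core requires $\Omega(\varepsilon^{-1}\log(1/\delta))$ samples.*

*Proof.* (a) Take the game and distribution of Lemma 3(a), and keep the distribution fixed. Remove the types of all coalitions of size at most $n/3$. These have mass at most $\lambda e^{-n/18}=o(1/n)$. Then remove the type of each remaining coalition independently with probability $\gamma/2$. Every coalition has mass $2^{-n+o(n)}$, so with probability $1-o(1)$ every type retains mass at least $(1-\gamma)L/n$.

Run the learner on this random game. Two of its samples are disjoint with probability at most $1.1^{2n}\lambda^2(3/4)^n=o(1)$. Otherwise, at most one part of its output was sampled.

At most two parts of the output have size greater than $n/3$. The removals for unsampled coalitions are independent of the learner's run. So with probability at least $\gamma^2/4$, all unsampled parts are untyped. By Lemma 2, with probability at least $\gamma^2/4-o(1)$ the output is blocked by a mass of at least $(1-\gamma)L/n$.

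To make the core non-empty, pick a uniformly random non-empty proper subset $P\subset N$. Give $P$ and $P^c$ the value $m+1$ for all their members, where $m$ is the number of types. Then $\{P,P^c\}$ is in the core. The samples and output above involve at most $1.1^n+n$ coalitions, so with probability $1-o(1)$ they include neither $P$ nor $P^c$. In that case the run is unchanged, and every blocking coalition still blocks. By averaging, the learner fails on some fixed game with probability greater than $\gamma^2/5$.

(b) Mark each coalition of size greater than $n/2$ independently with probability $8\varepsilon$. All agents have value $1$ for marked coalitions and $0$ for the others. The core is non-empty: any partition with a marked part is unblocked, and if nothing is marked then every partition is unblocked.

By a Chernoff bound, the marked coalitions have mass at least $\varepsilon$, except with probability $e^{-\Omega(\varepsilon2^n)}\le\delta$. Suppose the learner takes $M$ samples. Its output has at most one part of size greater than $n/2$. So with probability at least $(1-8\varepsilon)^{M+1}$, no sample and no part is marked, and then every marked coalition blocks. Success on all games thus requires $(1-8\varepsilon)^{M+1}\le2\delta$. This gives $M+1\ge\ln(1/(2\delta))/(9\varepsilon)$. ∎

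### 4.2 Our Algorithms

Algorithm 1 obtains candidate coalitions from a subroutine $\mathcal A$ and keeps the one that fresh samples dominate least often.

> **Algorithm 1: LeastDominated$(\mathcal A,k,\gamma)$**
>
> 1. Run $\mathcal A$ independently $k$ times to obtain candidates $S_1,\dots,S_k$.
> 2. Draw $M=\lceil192\,\gamma^{-2}\varepsilon^{-1}\ln(2k/\delta)\rceil$ fresh samples.
> 3. Let $S$ be a candidate dominated by the fewest of these samples.
> 4. Return the partition consisting of $S$ and singletons.

**Lemma 5.** *Let $\gamma\in(0,1]$. If some candidate has $b(S_j)\le(1-\gamma/4)\varepsilon$, then LeastDominated returns an $\varepsilon$-stable partition with probability at least $1-\delta/2$.*

*Proof.* Compare each candidate's count with $(1-\gamma/8)\varepsilon M$. By Chernoff bounds, a candidate with $b\ge\varepsilon$ lies above this value, and one with $b\le(1-\gamma/4)\varepsilon$ lies below it. Each statement fails with probability at most $e^{-\gamma^2\varepsilon M/192}\le\delta/(2k)$. By a union bound, the selected candidate has $b(S)<\varepsilon$. ∎

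One subroutine simply returns a sample from $\mu$. This reaches the sharp threshold, but it needs about $1/\varepsilon$ candidates, which costs a logarithmic factor in validation. A second subroutine avoids that factor.

> **Algorithm 2: SampledDictator$(m)$**
>
> 1. Draw $m$ samples and, independently, a uniformly random agent $i$.
> 2. Return her favorite among the samples that contain her, or $\emptyset$ if there is none.

**Lemma 6.** *Let $\mu$ be $\lambda$-smooth and $x\in(0,1]$. The output $S$ of SampledDictator$(m)$ satisfies*
$$\Pr[b(S)>x]\le e^{-xm/4}+\frac{6(m+1)\log(\lambda/x)}n.$$

*Proof.* Consider the family $2^N$, along with the families $\mathrm{Dom}(S')$ for all samples $S'$ with $b(S')>x$. The agent $i$ is independent of the samples. By Lemma 1(i), she is rare in one of these families with probability at most $6(m+1)\log(\lambda/x)/n$.

If she is not rare in $2^N$, then by (1) some sample has rank below $x/4$ for her, except with probability $e^{-xm/4}$.

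Outside these two failure events, $r_i(S)<x/4$. If $b(S)>x$, then she is not rare in $\mathrm{Dom}(S)$, and so
$$r_i(S)\ge\mu\{T\in\mathrm{Dom}(S):i\in T\}>x/4.$$
This is a contradiction. ∎

**Theorem 5.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Every hedonic game can be $(\varepsilon,\delta)$-stabilized in polynomial time, under every $\lambda$-smooth distribution, with the following numbers of samples.*

*(a) For all $n$ and $\lambda$, if $\varepsilon\ge240L/n$, then $O(\varepsilon^{-1}\log(1/\delta))$ samples suffice.*

*(b) For fixed $\gamma\in(0,1]$ and large $n$, if $\varepsilon\ge(1+\gamma)L/n$, then $O_\gamma(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ samples suffice.*

*Proof.* (a) Apply Lemma 6 with $x=3\varepsilon/4\ge1/n$ and $m=\lceil8/\varepsilon\rceil$. Since $m+1\le10/\varepsilon$,
$$\Pr[b(S)>3\varepsilon/4]\le e^{-3/2}+\frac{60L}{\varepsilon n}\le\frac12.$$
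Among $k=\lceil\log(2/\delta)\rceil$ runs, one has $b\le3\varepsilon/4$ with probability at least $1-\delta/2$. Now apply Lemma 5 with $\gamma=1$. The number of samples is $km+M=O(\varepsilon^{-1}\log(1/\delta))$.

(b) Let $\Gamma=\{S:b(S)\le(1-\gamma/4)\varepsilon\}$. We claim that $\mu(\Gamma)\ge\gamma\varepsilon/8$. Suppose not. Then $\mu$ conditioned on the complement of $\Gamma$ is $2\lambda$-smooth. Applying Theorem 3(b) to this distribution gives some $S\notin\Gamma$ with
$$b(S)\le\mu(\Gamma)+(1+o(1))\frac Ln\le\frac{\gamma\varepsilon}8+(1+o(1))\Bigl(1-\frac\gamma2\Bigr)\varepsilon\le\Bigl(1-\frac\gamma4\Bigr)\varepsilon.$$
This contradicts $S\notin\Gamma$.

Let $\mathcal A$ return a single sample, and take $k=\lceil8(\gamma\varepsilon)^{-1}\ln(2/\delta)\rceil$. Some candidate lies in $\Gamma$ with probability at least $1-\delta/2$, and Lemma 5 applies. The number of samples is $k+M=O_\gamma(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$.

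In both cases, testing domination between two sampled coalitions takes at most $n$ comparisons, so the running time is polynomial. ∎

Theorem 4(a) shows that the threshold in part (b) is sharp. Theorem 4(b) shows that the sample size in part (a) is optimal. A logarithmic gap in the sample size remains only within a constant factor of the threshold.

> **Open Question 2:** Do $O_\gamma(\varepsilon^{-1}\log(1/\delta))$ samples suffice for every $\varepsilon\ge(1+\gamma)L/n$?

## 5 Discussion

We have determined how much stability can be guaranteed, and how much can be learned, in arbitrary hedonic games under $\lambda$-bounded distributions with subexponential $\lambda$. Above the learning threshold, the randomness of the deviating coalition is enough, and structure in the preferences is needed only for smaller errors.

Under the uniform distribution, existence and learning differ by a factor of two, because passive samples do not contain complementary coalitions. It would be interesting to know how many chosen queries remove this gap. It also remains to find the optimal rates for other restricted classes. For simple fractional games, in particular, our results do not narrow the gap between $2^{-\Omega(n^{1/3})}$ and $2^{-O(n)}$ left by [7].
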